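# On the saturation of U-statistic estimators of conditional Kendall's tau: finite-distance lower bounds and attainable rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of conditional Kendall's tau do not estimate the conditional margins. We determine what this costs in worst-case root mean squared error. The covariate has dimension $p$ and a known density, bounded above and below on a cube. The margins are smooth, with positive densities on $[0,1]$. If the conditional copula is arbitrary but constant in the covariate, the best rate is $n^{-1/(p+2)}$ for Kendall's taus with covariate-dependent observation weights. For U-statistics of any fixed order at least two, it is $n^{-1/2}+n^{-2/(p+2)}$ with rank kernels and $n^{-1/2}+n^{-2/(p+1)}$ with arbitrary kernels. An estimator that first fits the margins attains $n^{-1/2}$. The lower bounds hold even when the margins are known up to $p$ linear parameters. We also obtain the exact rates when an arbitrary copula varies smoothly with the covariate, and when a constant copula has a Hölder density.

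## 1 Introduction

Kendall's tau measures the dependence between two continuous random variables by comparing pairs of observations. Set $g(\mathbf x,\mathbf x'):=\operatorname{sgn}(x_1-x_1')\operatorname{sgn}(x_2-x_2')$. Given a covariate $Z\in\mathbb R^p$ and two independent copies $(\mathbf X_i,Z_i)$ of $(\mathbf X,Z)$, define
$$\kappa(z,z'):=\mathbb E[g(\mathbf X_1,\mathbf X_2)\mid Z_1=z,Z_2=z'],\qquad \tau(z):=\kappa(z,z).$$
The conditional Kendall's tau $\tau(z)$ depends only on the conditional copula $C_z$. Off the diagonal, $\kappa$ also depends on the conditional margins.

Nonparametric estimators of $\tau(z)$ were introduced by Gijbels, Veraverbeke and Omelka [8, 18], who also suggested removing the effect of $Z$ on the margins to reduce the bias. Portier and Segers [13] proved root-$n$ convergence of such a two-step copula estimator, for $p=1$ and a twice differentiable copula that is constant in $z$. Derumigny and Fermanian [6] take the direct route. They smooth the concordance indicators and obtain exponential bounds and a limit law without estimating any margin. Their estimators are conditional U-statistics in the sense of Stute [16], and their results were extended in [4, 17].

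We ask how far the direct route can be improved through better weights, other kernels, or comparisons of more than two observations. We prove that each of these extensions stops at an explicit rate, which does not improve when the margins become smoother, or even parametric. For example, take an arbitrary constant copula, smooth margins and a known design density, as specified in Section 3. The estimators of [6] are then never uniformly root-$n$ consistent in mean square. Rank U-statistics of bounded order can be so exactly when $p\le2$, and general ones exactly when $p\le3$. A two-step estimator is so in every dimension. We know of no earlier lower bound for these classes of estimators of $\tau(z)$.

Our bounds differ from those for conditional variances and treatment effects [15, 1, 10]. Those apply to all estimators and arise from nuisance functions that are rough in $z$. Ours are closer to Cai and Low's result that quadratic estimators of a quadratic functional can be suboptimal [3], and to low-degree lower bounds [14]. Given the covariates, our largest class consists of the functions of low coordinate degree proposed by Hopkins and studied by Kunisky [11].

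Several tools are borrowed. We use the orthogonality of Hoeffding components as in [11], and random local perturbations as in [2]. Matching close pairs is classical [12, 15], and was applied to conditional Kendall's tau in [5]. One of our estimators telescopes over scales, as in multilevel Monte Carlo [9]. The new step is Lemma 11. On average over the margins, a statistic of bounded order can register the fine structure of the copula only through pairs that are close in both $Z$ and $X_1$.

Section 2 defines the classes of estimators. Section 3 gives the lower bounds and then the attainable rates. Section 4 works out an example. All proofs are in the appendix.

## 2 Definition of three classes of estimators

We observe an i.i.d. sample $(\mathbf X_i,Z_i)$, $i=1,\dots,n$, with $n\ge4$, $\mathbf X_i=(X_{i,1},X_{i,2})\in[0,1]^2$ and $Z_i\in\mathcal Z:=[-1,1]^p$. The target is $\tau(0)$. We call $\mathbf Z:=(Z_1,\dots,Z_n)$ the design.

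The class $\mathcal W$ of *weighted Kendall's taus* consists of the statistics
$$T=\alpha_0+\alpha_1\sum_{i\ne j}w_iw_j\,g(\mathbf X_i,\mathbf X_j),\tag{1}$$
where $\alpha_0,\alpha_1,w_1,\dots,w_n$ are real measurable functions of $\mathbf Z$. By [6, Proposition 1], it contains the four estimators of that paper, for kernels of any order. It also contains their versions with local polynomial or nearest-neighbor weights.

For an integer $D\ge2$, the class $\mathcal U_D$ of *U-statistics of order $D$* consists of the sums
$$T=\sum_{I\subset\{1,\dots,n\},\ |I|\le D}T_I\big((\mathbf X_i)_{i\in I};\mathbf Z\big).\tag{2}$$
The kernels $T_I$ are measurable, and Lebesgue square-integrable for each fixed design. They may depend in any way on $I$, $n$ and the whole design. Thus $\mathcal U_D$ contains all linear combinations of conditional U-statistics of order at most $D$ with such kernels.

The class $\mathcal R_D$ of *rank U-statistics* is defined by one more requirement: $T_I$ depends on $(\mathbf X_i)_{i\in I}$ only through the orderings of $(X_{i,1})_{i\in I}$ and $(X_{i,2})_{i\in I}$. It allows arbitrary pair weights $w_{ij}(\mathbf Z)$, and hence averages of (1) over conditioning points or bandwidths. We have $\mathcal W\subset\mathcal R_2\subset\mathcal R_D\subset\mathcal U_D$.

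## 3 Theoretical results

### 3.1 Finite distance lower bounds

For $r>0$, let $\mathcal H(r,L)$ be the usual Hölder ball: the derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, and those of the top order are $(r-\lceil r\rceil+1)$-Hölder with constant $L$. Fix $s\ge0$, $\gamma\in(0,\infty]$ and $L\ge2$. Set
$$\nu:=1+2s,$$
and fix an integer $M\ge p^2+3\nu+2$.

**Assumption 3.1.** $Z$ has a fixed, known density $f$ on $\mathcal Z$, with $0<f_{\min}\le f\le f_{\max}<\infty$.

**Assumption 3.2.** The conditional cdfs $F_j(x|z)$, $j=1,2$, are $M$ times continuously differentiable on $[0,1]\times\mathcal Z$, with these derivatives bounded by $L$. Moreover $F_j(0|z)=0$, $F_j(1|z)=1$ and $\partial_xF_j\ge1/L$.

**Assumption 3.3.** For every $\mathbf u$, the map $z\mapsto C_z(\mathbf u)$ belongs to $\mathcal H(\gamma,L)$. The value $\gamma=\infty$ means that it is constant, which is the simplifying assumption. If $s>0$, every $C_z$ has a density in $\mathcal H(s,L)$. If $s=0$, no density is required.

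These assumptions define the model $\mathcal P$. The lower bounds use only a small part of it. For $a\in A_0:=[-\frac1{4p},\frac1{4p}]^p$, let
$$F_a(x|z):=x+(a^\top z)\,b(x),\qquad b(x):=x(1-x).$$
Let $\mathcal C$ be the set of conditional copula densities $c(\mathbf u|z)$ that satisfy Assumption 3.3, are jointly continuous and take values in $[1/2,3/2]$. Denote by $P_{a,c}\in\mathcal P$ the law with first margin $F_a$, uniform second margin and copula density $c\in\mathcal C$.

Fix a closed cube $A\subset A_0$ with nonempty interior. Let $\mathcal A$ be any event determined by the design, with $\mathbb P(\mathcal A)\ge1/2$, and set
$$R(T):=\sup_{a\in A,\ c\in\mathcal C}\mathbb E_{a,c}\big[(T-\tau(0))^2\mathbf 1_{\mathcal A}\big]^{1/2}.$$
Allowing for $\mathcal A$ ensures that the bounds are not caused by rare designs, such as those where a kernel denominator nearly vanishes.

The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $p,s,\gamma,L,M,f_{\min},f_{\max}$ and $A$, unless stated otherwise. With $1/\infty=0$, define
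$$\rho_n:=n^{-1/(2+p/\gamma)},\qquad r_n(d,\gamma):=n^{-2/(2+d/\nu+p/\gamma)},\qquad\gamma_*:=\frac{1+2s}{1+s}\,\gamma .$$
Note that $\gamma_*=\gamma$ when $s=0$ or $\gamma=\infty$.

**Proposition 1 (U-statistics of any order).** *For all $n\ge4$ and $D\ge2$,*
$$R(T)\gtrsim D^{-2-4\nu}\,r_n(p-1,\gamma_*)\quad\text{for every }T\in\mathcal U_D,$$
$$R(T)\gtrsim D^{-2-4\nu}\,r_n(p,\gamma_*)\quad\text{for every }T\in\mathcal R_D.$$

See A.1 for the proof. The product form of the weights in (1) has a further cost, established in A.2.

**Proposition 2 (Weighted Kendall's taus).** *For $n$ large enough, every $T\in\mathcal W$ satisfies $R(T)\gtrsim n^{-\nu/(2\nu+p)}$.*

**Remark 3.** There is no conflict with the bias bound of order $h^\alpha$ in [6, Proposition 3]. Its constant involves $\alpha$ derivatives in $z$ of the joint density of $(\mathbf X,Z)$. When the margins depend on $z$, these in general involve $\alpha$ derivatives in $\mathbf u$ of the copula density.

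### 3.2 Attainable rates and asymptotic behavior

For the upper bounds, statistics of order two suffice.

**Proposition 4 (Upper bounds).** *There are estimators in $\mathcal W$, $\mathcal R_2$ and $\mathcal U_2$ whose root mean squared errors are, uniformly over $\mathcal P$ and respectively,*
$$O\big(\rho_n+n^{-\nu/(2\nu+p)}\big),\qquad O\big(\rho_n+r_n(p,\gamma)\big),\qquad O\big(\rho_n+r_n(p-1,\gamma)\big).$$

**Proposition 5 (Estimated margins).** *A two-step estimator has root mean squared error $O(\rho_n)$ uniformly over $\mathcal P$. No estimator has a smaller worst-case order.*

The estimators are constructed in A.3 and A.4. For a class $\mathcal T$ of estimators, write
$$\mathfrak R_n(\mathcal T):=\inf_{T\in\mathcal T}\sup_{P\in\mathcal P}\mathbb E_P[(T-\tau(0))^2]^{1/2}.$$
The four propositions combine as follows.

**Corollary 6 (Exact rates).** *For all $s$ and $\gamma$, the minimax rate over $\mathcal P$ is $\rho_n$, and*
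$$\mathfrak R_n(\mathcal W)\asymp\rho_n+n^{-\nu/(2\nu+p)}.$$
*If $s=0$ or $\gamma=\infty$, then for every fixed $D\ge2$, with constants that may depend on $D$,*
$$\mathfrak R_n(\mathcal R_D)\asymp\rho_n+r_n(p,\gamma),\qquad\mathfrak R_n(\mathcal U_D)\asymp\rho_n+r_n(p-1,\gamma).$$

Thus weighted Kendall's taus can be rate-optimal if and only if $\gamma\le1+2s$. For the usual choice $\gamma=2$, the condition is $s\ge1/2$. When $s=0$ or $\gamma=\infty$, the class $\mathcal R_D$ is rate-optimal if and only if $p/\nu\le2+p/\gamma$, and $\mathcal U_D$ if and only if $(p-1)/\nu\le2+p/\gamma$. Beyond these thresholds, Proposition 1 forces the order $D$ to grow as a power of $n$.

The unfavorable copulas in Propositions 1 and 2 change with $n$. The loss nevertheless occurs at fixed distributions, and at most of them in the sense of Baire. Equip $\mathcal C$ with the uniform distance.

**Proposition 7 (Fixed distributions).** *Fix $D$. Let $(T_n)$ be a sequence in one of the classes $\mathcal U_D$, $\mathcal R_D$ or $\mathcal W$, and let $\ell_n$ be the corresponding lower bound in Proposition 1 or 2. Let $0<\varepsilon_n=o(\ell_n)$. For all $(a,c)$ outside a meagre subset of the complete space $A_0\times\mathcal C$,*
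$$\limsup_{n\to\infty}\ \varepsilon_n^{-2}\,\mathbb E_{a,c}\big[(T_n-\tau(0))^2\big]=\infty .$$

The proof is in A.5.

**Remark 8.** When $s>0$ and $\gamma<\infty$, our bounds for $\mathcal R_D$ and $\mathcal U_D$ differ through $\gamma_*$, and we have not closed this gap. The power of $D$ is not optimized. The lower bounds concern squared loss and the sums (2). They do not cover nonlinear post-processing, such as truncation or a bandwidth selected from the responses. The upper bounds use the knowledge of $f$.

## 4 An explicit example

Let the first margin be $F_a$ and set $X_2=F_a(X_1|Z)$. The copula is comonotone, so $\tau\equiv1$. Given $Z_1=z$, $Z_2=z'$ and $X_{1,1}=x$, the pair is discordant exactly when the uniform variable $X_{2,2}$ falls between $F_a(x|z)$ and $F_a(x|z')$. Since $\int b(x)F_a(dx|z)=1/6$,
$$\kappa(z,z')=1-\tfrac13\,|a^\top(z-z')|.$$
The margins are polynomial and the copula is constant, yet $\kappa$ has a corner on the diagonal. For $p=1$, smoothing $\kappa$ in both arguments with the Epanechnikov kernel gives the first-order bias $-6|a|h/35$. For $p>1$, all pairs with $a^\top(Z_i-Z_j)=0$ are unbiased, but selecting them requires knowing the direction of $a$.

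Table 1 gives some values of the exponents in Corollary 6.

| $(\gamma,p)$ | $\mathcal W$ | $\mathcal R_D$ | $\mathcal U_D$ | All estimators |
|---|---|---|---|---|
| $(\infty,1)$ | 1/3 | 1/2 | 1/2 | 1/2 |
| $(\infty,3)$ | 1/5 | 2/5 | 1/2 | 1/2 |
| $(\infty,4)$ | 1/6 | 1/3 | 2/5 | 1/2 |
| $(\infty,8)$ | 1/10 | 1/5 | 2/9 | 1/2 |
| $(2,1)$ | 1/3 | 2/5 | 2/5 | 2/5 |
| $(2,8)$ | 1/10 | 1/7 | 2/13 | 1/6 |

*Table 1. Exponent $\xi$ of the best worst-case rate $n^{-\xi}$, for $s=0$ and fixed $D\ge2$.*

## Appendix A: Proofs

We identify copulas and densities with their measures. For signed measures on $[0,1]^2$, write $Q(\mu,\mu'):=\iint g\,d\mu\,d\mu'$, so that $\tau(z)=Q(C_z,C_z)$. We first record three classical inequalities.

**Lemma 9.** *Let $B\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $q$ be a complex polynomial of degree at most $D$, with $D\ge1$. Then*

1. $\sup_B|\nabla q|\le C_BD^2\sup_B|q|$;
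2. $\sup_B|q|^2\le C_BD^{2k}\int_B|q|^2$;
3. *if $B=[-1,1]$, then $|q''(0)|\le D^2\sup_B|q|$.*

The first is Markov's inequality [19]. It shows that $|q|$ exceeds half its maximum on a subset of $B$ of volume at least $c_BD^{-2k}$, which gives the second. The third is Bernstein's inequality, applied twice to the trigonometric polynomial $q(\sin\vartheta)$.

### A.1 Proof of Proposition 1

Let $T\in\mathcal U_D$. We may assume that $R:=R(T)$ is finite. For fixed $n$, the laws $P_{a,c}^{\otimes n}$ have uniformly bounded likelihood ratios, which justifies the interchanges of integrals below.

**A family of copulas.** Set $N:=p+3$ and $e(y):=\exp(2\pi\mathrm iy)$. Fix nonzero real functions $\varphi\in C_c^\infty((0,1))$ and $\omega\in C_c^\infty((1/3,2/3))$, and let
$$\phi:=(\varphi+\mathrm i\varphi')^{(N)}.$$
Let $\lambda\ge12$. Let $\theta=(\theta_*,(\theta_l)_{l\in\mathbb Z})$ have independent coordinates, uniform on $[0,1]$. With $v_l:=(l+\theta_*)/\lambda$, define
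$$\psi_\theta(u,y):=\operatorname{Re}\sum_l\omega(v_l)\,\phi(\lambda(u-v_l))\,e(y+\theta_l).$$
The summands have disjoint supports in $u$, contained in $[1/3,3/4]$. Each integrates to zero in $u$ and in $y$. Hence $|\int_0^u\int_0^y\psi_\theta|\lesssim1/\lambda$.

If $\gamma<\infty$, set $h:=\lambda^{-(1+s)/\gamma}$ and fix $\chi\in C_c^\infty((-1,1)^p)$ with $0\le\chi\le1=\chi(0)$. If $\gamma=\infty$, take $h=1$ and $\chi\equiv1$. For $t\in[-1,1]$, let
$$c_{t,\theta}(u,y|z):=1+t\,t_0\,\chi(z/h)\,\psi_\theta(u,y),\qquad t_0:=c_0\lambda^{-s}.$$
The perturbation of the density has size $O(c_0\lambda^{-s})$ and varies on the scale $1/\lambda$ in $u$. The perturbation of the cdf has size $O(c_0\lambda^{-1-s})$, which is $O(c_0h^\gamma)$ when $\gamma<\infty$, and varies on the scale $h$ in $z$. So $c_{t,\theta}\in\mathcal C$ if the constant $c_0>0$ is small enough.

Averaging over the $\theta_l$ and then over $\theta_*$ gives
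$$\mathbb E_\theta[\psi_\theta(u,y)\psi_\theta(u',y')]=\tfrac12\operatorname{Re}\big[\Gamma(u,u')\,e(y-y')\big],\tag{3}$$
where
$$\begin{aligned}\Gamma(u,u')&=\lambda\int\omega^2(v)\,\phi(\lambda(u-v))\,\bar\phi(\lambda(u'-v))\,dv\\&=\int_0^1\omega^2(u-w/\lambda)\,\phi(w)\,\bar\phi\big(w-\lambda(u-u')\big)\,dw.\end{aligned}\tag{4}$$
A direct calculation yields
$$\iint_{[0,1]^2}\operatorname{sgn}(y-y')\,e(y-y')=\frac{\mathrm i}{\pi},\qquad\iint\operatorname{sgn}(w-w')\,\phi(w)\bar\phi(w')=-4\mathrm i\int(\varphi^{(N)})^2 .$$
The second identity uses $\int\operatorname{sgn}(w-w')\varphi^{(N+1)}(w')\,dw'=2\varphi^{(N)}(w)$. Consequently
$$\mathbb E_\theta\,Q(\psi_\theta,\psi_\theta)=\frac{c_1}{\lambda},\qquad c_1:=\frac2\pi\int\omega^2\int(\varphi^{(N)})^2>0.\tag{5}$$

**Pair coefficients.** Let $\mathbb E_a$ refer to $P_{a,1}$, under which the copula is the independence copula and $\tau\equiv0$. Write $f_a:=\partial_xF_a$. This density is affine in $a$ and takes values in $[3/4,5/4]$. For $i\ne j$, define
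$$T_{ij}(a,x,x'):=f_a(x|Z_i)f_a(x'|Z_j)\,\mathbb E_a\big[T\,e(X_{i,2}-X_{j,2})\mid\mathbf Z,\ X_{i,1}=x,\ X_{j,1}=x'\big],$$
and $T_{ij}^*(x,x'):=\sup_{a\in A}|T_{ij}(a,x,x')|$.

**Lemma 10.** *For almost every $(x,x')$, $T_{ij}$ is a polynomial in $a$ of degree at most $D$. If $T\in\mathcal R_D$, it is a polynomial in $(a,x,x')$ of degree at most $3D$ on each of the sets $\{x<x'\}$ and $\{x>x'\}$. For every $a\in A$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i\ne j}\iint|T_{ij}(a,x,x')|^2\,dx\,dx'\Big]\le2R^2.\tag{6}$$

*Proof.* Under $\mathbb E_a$, the $X_{k,2}$ are i.i.d. uniform and independent of all the other variables. So only the sets $I\supset\{i,j\}$ in (2) contribute to $T_{ij}$. Each contribution contains $|I|\le D$ factors $f_a$, which proves the first claim.

For a rank statistic, the conditional expectation is a linear combination of the conditional probabilities of the orderings of $(X_{k,1})_{k\in I}$. The coefficients do not depend on $(a,x,x')$. Each probability is an iterated integral of $|I|-2$ factors $f_a$ over ordered variables, with endpoints among $0,x,x',1$. Each factor has degree two in $a$ and its own variable, and each integration raises the degree by at most one. This proves the second claim.

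Given $\mathbf Z$, consider the spaces $\{\xi(X_{i,1},X_{j,1})\,e(X_{j,2}-X_{i,2}):\xi\in L^2\}$, indexed by the ordered pairs $i\ne j$. They are mutually orthogonal, because they involve distinct characters of the second coordinates. Bessel's inequality gives
$$\sum_{i\ne j}\iint\frac{|T_{ij}(a,x,x')|^2}{f_a(x|Z_i)f_a(x'|Z_j)}\,dx\,dx'\le\mathbb E_a[T^2\mid\mathbf Z],$$
and (6) follows. $\square$

Set $\delta:=D^2/\lambda$, $\chi_i:=\chi(Z_i/h)$ and
$$W_{ij}(x,x'):=\Big(1+\frac{|x-x'|+|Z_i-Z_j|}{\delta}\Big)^{-N}.$$

**Lemma 11.** *For every design event $\mathcal B\subset\mathcal A$ with $\mathbb P(\mathcal B)\ge1/4$,*
$$\lambda^{-\nu}\lesssim D^2R+\lambda^{-2s}\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{i\ne j}\chi_i\iint T_{ij}^*\,W_{ij}\,dx\,dx'\Big].\tag{7}$$

*Proof.* Fix a $C^\infty$ probability density $\varpi$ supported in the interior of $A$, and set
$$q(t):=\int\varpi(a)\,\mathbb E_\theta\,\mathbb E_{a,c_{t,\theta}}\big[(T-\tau(0))\mathbf 1_{\mathcal B}\big]\,da .$$
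The conditional density of each $\mathbf X_i$ is affine in $t$, and $\tau(0)$ is quadratic in $t$. By (2), $q$ is therefore a polynomial of degree at most $D$. It is bounded by $R$ on $[-1,1]$, so Lemma 9 bounds its coefficient of $t^2$ by $D^2R/2$.

The likelihood ratio with respect to $P_{a,1}^{\otimes n}$ is
$$\prod_i\big\{1+t\,t_0\,\chi_i\,\psi_\theta\big(F_a(X_{i,1}|Z_i),X_{i,2}\big)\big\}.$$
Expanding it and using (3) and (5), we find that the coefficient of $t^2$ equals
$$\frac{t_0^2}4\operatorname{Re}\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{i\ne j}\chi_i\chi_j\iint H_{ij}\,dx\,dx'\Big]-\frac{c_1t_0^2}{\lambda}\,\mathbb P(\mathcal B).$$
Here, with $u_a:=F_a(x|Z_i)$ and $u_a':=F_a(x'|Z_j)$,
$$H_{ij}(x,x'):=\int\varpi(a)\,T_{ij}(a,x,x')\,\Gamma(u_a,u_a')\,da.$$
Since $t_0^2/\lambda=c_0^2\lambda^{-\nu}$, it remains to prove that $|H_{ij}|\lesssim T_{ij}^*W_{ij}$.

Set $\zeta:=b(x)Z_i-b(x')Z_j$, so that $u_a-u_a'=x-x'+a^\top\zeta$. By (4),
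$$H_{ij}=\int_0^1\phi(w)\int\Big[\varpi(a)\,T_{ij}(a,x,x')\,\omega^2(u_a-w/\lambda)\Big]\,\bar\phi\big(w-\lambda(x-x')-\lambda a^\top\zeta\big)\,da\,dw .$$
The bracket is $O(T^*_{ij})$ and compactly supported in $a$. By Lemmas 9 and 10, its derivatives of order $N$ in $a$ are $O(D^{2N}T_{ij}^*)$. The function $\bar\phi$ is the $N$-th derivative of a bounded function. If $\zeta\ne0$, we integrate by parts $N$ times in the direction of $\zeta$, gaining a factor $(\lambda|\zeta|)^{-1}$ each time. Together with the trivial bound, this gives
$$|H_{ij}|\lesssim T_{ij}^*\,(1+|\zeta|/\delta)^{-N}.$$

If $H_{ij}(x,x')\ne0$, some $a\in A$ satisfies $|u_a-u_a'|\le1/\lambda$ and $u_a\in[1/3,3/4]$. The first condition gives $|x-x'|\le\delta+|\zeta|$. Since $|u_a-x|\le1/16$, the second gives $x\in[1/4,7/8]$, so $b(x)\ge7/64$. The identity
$$b(x)(Z_i-Z_j)=\zeta+(b(x')-b(x))Z_j$$
then yields $|Z_i-Z_j|\lesssim\delta+|\zeta|$. Hence $(1+|\zeta|/\delta)^{-N}\lesssim W_{ij}$ wherever $H_{ij}\ne0$. $\square$

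**Conclusion.** Take $\mathcal B=\mathcal A$. By Lemma 9 on $A$, and (6) integrated over $A$,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i\ne j}\iint(T_{ij}^*)^2\Big]\lesssim D^{2p}R^2.$$
Since $f$ is bounded, we also have $\mathbb E\sum_{i\ne j}\chi_i^2\iint W_{ij}^2\lesssim n^2h^p\delta^{p+1}$. By the Cauchy–Schwarz inequality, the expectation in (7) is $O(D^pR\,nh^{p/2}\delta^{(p+1)/2})$.

If $T\in\mathcal R_D$, we apply Lemma 9 instead on the product of $A$ with each of the two triangles. This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i\ne j}\sup_{x\ne x'}(T_{ij}^*)^2\Big]\lesssim D^{2p+4}R^2.$$
Moreover,
$$\iint W_{ij}\lesssim\delta\,(1+|Z_i-Z_j|/\delta)^{-p-2},\tag{8}$$
so that $\mathbb E\sum_{i\ne j}\chi_i^2(\iint W_{ij})^2\lesssim n^2h^p\delta^{p+2}$. The expectation in (7) is now $O(D^{p+2}R\,nh^{p/2}\delta^{(p+2)/2})$.

Let $d=p-1$ in the first case and $d=p$ in the second, and set $\beta:=2\nu+d+p(1+s)/\gamma$. In both cases,
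$$\lambda^{-\nu}\lesssim R\,\big(D^2+nD^{2d+4}\lambda^{-\beta/2}\big).$$
Choose $\lambda=D^4n^{2/\beta}\ge16$. Since $\beta\ge d+2$, the last term in the parentheses is at most one. Therefore
$$R\gtrsim D^{-2-4\nu}n^{-2\nu/\beta}=D^{-2-4\nu}r_n(d,\gamma_*).\qquad\square$$

### A.2 Proof of Proposition 2

After rescaling the weights, we may assume that $|\alpha_1|=1$. We may also assume that $R:=R(T)$ is below a small constant. We first show that a small risk forces small weights.

Consider the copula densities $1$ and $1+\frac14(1-2u_1)(1-2u_2)$. Both belong to $\mathcal C$, and their Kendall's taus are $0$ and $1/18$. For each of them, $\mathbb E_{a,c}[(T-\tau(0))^2\mathbf 1_{\mathcal A}]$ is a polynomial in $a$ of degree at most eight. It is bounded by $R^2$ on $A$, and is therefore $O(R^2)$ at $a=0$. By Markov's inequality, both conditional mean squared errors at $a=0$ are $O(R^2)$ on a design event $\mathcal B_1\subset\mathcal A$ of probability at least $3/8$. We work on this event.

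At $a=0$, the $\mathbf X_i$ are i.i.d. and independent of the design, so
$$\mathbb E[T\mid\mathbf Z]=\alpha_0+\alpha_1\tau(0)\sum_{i\ne j}w_iw_j.$$
Comparing the two copulas gives $|\sum_{i\ne j}w_iw_j|=1+O(R)$. Under the independence copula, with $S:=\sum_iw_i$, the Hoeffding decomposition gives
$$\operatorname{Var}(T\mid\mathbf Z)=\frac49\sum_iw_i^2(S-w_i)^2+\frac{14}9\sum_{i\ne j}w_i^2w_j^2\lesssim R^2.\tag{9}$$

Relabel so that $|w_1|$ is the largest weight. Set $S':=S-w_1$ and $V:=\sum_{j\ge2}w_j^2$. Since $\sum_{i\ne j}w_i^2w_j^2\ge V^2$, (9) gives $V\lesssim R$ and $|w_1S'|\lesssim R$. As
$$\sum_{i\ne j}w_iw_j=S'^2+2w_1S'-V,$$
we get $|S'|\ge3/4$, and then $|w_1|\lesssim R$. Hence $|S-w_i|\ge1/2$ for every $i$. Using (9) again, we obtain $\sum_iw_i^2\lesssim R^2$.

Now take $\lambda:=n^{1/(2\nu+p)}$, so that $n\lambda^{-p}=\lambda^{2\nu}$. Divide $\mathcal Z$ into equal cubes of side between $1/\lambda$ and $2/\lambda$. By Chernoff's bound, with probability tending to one, every cube contains $O(\lambda^{2\nu})$ design points. Let $\mathcal B$ be the intersection of this event with $\mathcal B_1$. For $n$ large, $\mathbb P(\mathcal B)\ge1/4$. On $\mathcal B$, the inequality $2|w_iw_j|\le w_i^2+w_j^2$ gives
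$$\sum_{i\ne j}|w_iw_j|\,(1+\lambda|Z_i-Z_j|)^{-p-2}\lesssim\lambda^{2\nu}\sum_iw_i^2\lesssim\lambda^{2\nu}R^2.$$

For the statistic (1), $T_{ij}^*\lesssim|w_iw_j|$. Lemma 11 with $D=2$, together with (8), therefore yields $\lambda^{-\nu}\lesssim R+\lambda^{\nu}R^2$. It follows that $R\gtrsim\lambda^{-\nu}$. $\square$

### A.3 Proof of Proposition 4

When $\gamma=\infty$, the error terms $h^\gamma$ and $\delta^\gamma$ below are to be read as zero. Set $m:=M-2>3\nu$.

Let $\sigma$ be an odd, nondecreasing $C^\infty$ function that equals the sign function outside $(-1,1)$. For integers $j\ge0$, define
$$g_j(\mathbf x,\mathbf x'):=\prod_{k=1}^2\sigma\big(2^j(\operatorname{logit}x_k-\operatorname{logit}x_k')\big),$$
and set $g_{-1}:=0$. Let $\kappa_j$ be defined like $\kappa$, with $g_j$ in place of $g$. The next lemma is proved in A.6.

**Lemma 12.** *There is an integer $d_0$ with the following property, uniformly over $\mathcal P$. For every cube $B\subset\mathcal Z$ of side $\delta\le1$, each function below is uniformly approximated on $B\times B$ by a polynomial of degree at most $d_0$:*

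1. *$(z,z')\mapsto Q(C_z,C_{z'})$, with error $O(\delta^\gamma)$;*
2. *$\kappa$, with error $O(\delta^\gamma+\delta^\nu)$;*
3. *$\kappa_j$, with error $O(\delta^\gamma+2^{j(m-\nu)}\delta^m)$.*

Let $K$ be a bounded kernel supported in $[-1/2,1/2]^p$, such that $\int Kq=q(0)$ for all polynomials $q$ of degree at most $d_0$. Write $K_h:=h^{-p}K(\cdot/h)$.

**The class $\mathcal W$.** In (1), take $w_i=K_h(Z_i)/f(Z_i)$, $\alpha_0=0$ and $\alpha_1=1/(n(n-1))$. The mean is $\iint K_h(z)K_h(z')\kappa(z,z')\,dz\,dz'$. By Lemma 12, it equals $\tau(0)+O(h^\gamma+h^\nu)$. The variance is $O((nh^p)^{-1}+(nh^p)^{-2})$. The choice $h=n^{-1/(2\min(\gamma,\nu)+p)}$ gives the first bound.

**The class $\mathcal R_2$.** For $0<\delta\le h\le1$ and a symmetric function $G$, let
$$S_n(G,\delta):=\frac1{n(n-1)}\sum_{i\ne j}\frac{K_h(Z_i)K_\delta(Z_j-Z_i)}{f(Z_i)f(Z_j)}\,G(\mathbf X_i,\mathbf X_j).$$
Suppose that $\mathbb E[G(\mathbf x,\mathbf X)^2\mid Z=z]\le v$ for all $\mathbf x\in(0,1)^2$ and all $z$. One summand then has second moment $O(vh^{-p}\delta^{-p})$. Its conditional expectation given either observation $(\mathbf X,Z)$ is $O(\sqrt v\,h^{-p}\mathbf 1\{|Z|_\infty\le h\})$. Hoeffding's variance formula gives
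$$\operatorname{Var}S_n(G,\delta)\lesssim\frac v{nh^p}+\frac v{n^2h^p\delta^p}.\tag{10}$$

If $\gamma\le\nu$, the estimator in $\mathcal W$ already attains $\rho_n$. Otherwise, set $\varepsilon:=\max(\rho_n,r_n(p,\gamma))$, $h:=\varepsilon^{1/\gamma}$ and $\delta:=\varepsilon^{1/\nu}\le h$. Apply part 2 of Lemma 12 on the cube of side $\delta$ centered at $z$, and then part 1 on the cube of side $h$ centered at $0$. This gives
$$\mathbb E\,S_n(g,\delta)=\int K_h(z)\tau(z)\,dz+O(\delta^\gamma+\delta^\nu)=\tau(0)+O(\varepsilon).$$
By (10) with $v=1$, the variance is $O(\varepsilon^2)$.

**The class $\mathcal U_2$.** We may assume that $p/\nu>2+p/\gamma$, since otherwise $r_n(p,\gamma)\le\rho_n$. In particular $p\ge3$. Set
$$\varepsilon:=\max(\rho_n,r_n(p-1,\gamma)),\quad h:=\varepsilon^{1/\gamma},\quad J:=\lceil\log_2\varepsilon^{-1/\nu}\rceil,\quad\delta_j:=2^{-J+2(J-j)/p}.$$
Since $(p-2)/\nu>p/\gamma$, we have $\delta_j\le\delta_0\le h$ for $0\le j\le J$. Define
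$$T:=S_n(g-g_J,\delta_J)+\sum_{j=0}^JS_n(g_j-g_{j-1},\delta_j).$$
Thus finer comparisons of the responses use closer covariates.

By Lemma 12, integration against $K_{\delta_j}(z'-z)$ replaces each conditional mean by its value at $(z,z)$, up to the stated errors. These diagonal values telescope to $\tau(z)$. Hence
$$|\mathbb ET-\tau(0)|\lesssim h^\gamma+\delta_J^\nu+\sum_{j=0}^J\Big(\delta_j^\gamma+2^{-J\nu}\,2^{-(J-j)(m(1-2/p)-\nu)}\Big)\lesssim\varepsilon,$$
because $m(1-2/p)\ge m/3>\nu$.

The difference $g_j-g_{j-1}$, $j\ge1$, vanishes unless one of the two logit differences is at most $2^{1-j}$ in absolute value. The variables $\operatorname{logit}X_k$ have bounded conditional densities. So (10) applies with $v\lesssim2^{-j}$ for all $j\ge0$, and likewise to $g-g_J$ with $v\lesssim2^{-J}$. Since $2^{-j}\delta_j^{-p}=2^{J(p-1)}2^{-(J-j)}$, summing the standard deviations gives
$$\operatorname{Var}(T)^{1/2}\lesssim(nh^p)^{-1/2}+\Big(\frac{2^{J(p-1)}}{n^2h^p}\Big)^{1/2}\lesssim\varepsilon.\qquad\square$$

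### A.4 Proof of Proposition 5

**Fitting the margins.** For a margin $F$ satisfying Assumption 3.2, write $\bar F(x,z):=\int_{z'\in\mathcal Z,\ z'\le z}F(x|z')\,dz'$, with the coordinatewise order. Let $\mathbb F_j(x,z)$ be the average of $\mathbf 1\{X_{i,j}\le x,Z_i\le z\}/f(Z_i)$ over the first half of the sample. These functions form a uniformly bounded VC-subgraph class, so $\mathbb E\|\mathbb F_j-\bar F_j\|_\infty^2\lesssim1/n$; see [7, Chapter 3].

The set of admissible margins is totally bounded in the uniform norm. Let $\hat F_j$ minimize $\|\bar F-\mathbb F_j\|_\infty$ over a finite $n^{-1/2}$-net contained in this set. Then $\Delta_j:=\bar{\hat F}_j-\bar F_j$ is bounded in $C^M$, and $\mathbb E\|\Delta_j\|_\infty^2\lesssim1/n$.

We have $\hat F_j-F_j=\partial_{z_1}\cdots\partial_{z_p}\Delta_j$. Apply the interpolation inequality $\|\Delta\|_{C^k}\lesssim\|\Delta\|_\infty^{1-k/M}\|\Delta\|_{C^M}^{k/M}$ with $k=p+1$, and then Jensen's inequality. For $\eta:=\max_j\|\hat F_j-F_j\|_{C^1}$, this gives
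$$\mathbb E\,\eta^2\lesssim n^{-1+(p+1)/M}\le n^{-1+2/p}.\tag{11}$$

**Comparing residuals.** On the second half of the sample, compute $S_n(g,\delta)$ with $X_{i,j}$ replaced by $\hat F_j(X_{i,j}|Z_i)$. Take $h:=\rho_n^{1/\gamma}$ and $\delta:=n^{-1/p}\le h$. We condition on the first half.

Given $Z=z$, the $j$-th residual is $\Theta_{j,z}(U_j)$, where $\mathbf U\sim C_z$ and $\Theta_{j,z}:=\hat F_j(F_j^{-1}(\cdot|z)|z)$. We have $\partial_u\Theta_{j,z}\ge L^{-2}$ and
$$\nabla_z\Theta_{j,z}=\nabla_z(\hat F_j-F_j)-\frac{\partial_x(\hat F_j-F_j)}{\partial_xF_j}\,\nabla_zF_j=O(\eta).$$
Two residuals at $z$ and $z'$ are therefore ordered like $U_j$ and $U_j'$, unless $|U_j-U_j'|\lesssim\eta|z-z'|$. This exception has probability $O(\eta|z-z'|)$. The conditional mean concordance of the residuals is thus $Q(C_z,C_{z'})+O(\eta|z-z'|)$.

By Lemma 12, the conditional bias is $O(h^\gamma+\eta\delta)$. By (10), the conditional variance is $O(1/(nh^p))$. By (11), $\mathbb E(\eta\delta)^2\lesssim1/n$. The mean squared error is therefore $O(\rho_n^2)$.

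**Optimality.** Take uniform margins, the same $h$, and $\chi$ as in A.1. For a small constant $c_2>0$, compare the copula densities
$$1\qquad\text{and}\qquad1+c_2\rho_n\chi(z/h)(1-2u_1)(1-2u_2).$$
Both laws are in $\mathcal P$, and their values of $\tau(0)$ differ by $2c_2\rho_n/9$. The Kullback–Leibler divergence between the laws of the samples is $O(n\rho_n^2h^p)=O(1)$. Le Cam's two-point bound concludes the proof. $\square$

### A.5 Proof of Proposition 7

We use the uniform boundedness argument for polynomial maps, which goes back to Mazur and Orlicz. The set $\mathcal C$ is convex and has diameter at most one. It is complete, because Hölder balls are closed under uniform limits.

Write $\mathcal E_n(a,c)$ for the mean squared error of $T_n$. The density of $P_{a,c}$ at each point, and $\tau(0)$, are continuous in $(a,c)$. By Fatou's lemma, the sets
$$E_k:=\{(a,c):\mathcal E_n(a,c)\le k\varepsilon_n^2\text{ for all }n\ge k\}$$
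are closed. It suffices to show that they have empty interior.

Suppose that $E_k$ contains $A\times\{c\in\mathcal C:\|c-c_*\|_\infty\le\eta\}$, for a cube $A$ with nonempty interior, some $c_*\in\mathcal C$ and some $\eta\in(0,1]$. Fix $a\in A$, $c\in\mathcal C$ and $n\ge k$. Given the design, $T_n^2$ is a sum of functions of at most $2D$ responses. Hence
$$t\mapsto\mathcal E_n\big(a,c_*+t(c-c_*)\big)$$
is a polynomial of degree at most $2D$ on $[0,1]$. It is bounded by $k\varepsilon_n^2$ on $[0,\eta]$, so its value at $t=1$ is at most $C(D,\eta)k\varepsilon_n^2$. Thus $\sup_{A\times\mathcal C}\mathcal E_n=o(\ell_n^2)$, which contradicts Proposition 1 or 2 for the cube $A$. $\square$

### A.6 Proof of Lemma 12

For a signed measure $\mu$ on $[0,1]^2$, let $\|\mu\|_1$ be its total variation, and let $\|\mu\|_\square$ be the supremum of $|\mu(I_1\times I_2)|$ over intervals $I_1,I_2$. Set $\Lambda_{k,z}(u):=\operatorname{logit}F_k^{-1}(u|z)$. For $\mathbf w\in[-1,1]^2$, define
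$$Q^{\mathbf w}_{z,z'}(\mu,\mu'):=\iint\prod_{k=1}^2\operatorname{sgn}\big(\Lambda_{k,z}(u_k)-\Lambda_{k,z'}(u_k')-w_k\big)\,\mu(d\mathbf u)\,\mu'(d\mathbf u').$$
Then $\kappa(z,z')=Q^{0}_{z,z'}(C_z,C_{z'})$. Since $(1+\sigma)/2$ is a cdf, $\kappa_j(z,z')$ is an average of $Q^{\mathbf w}_{z,z'}(C_z,C_{z'})$ over $\mathbf w$, for a probability measure that depends only on $j$.

In either argument, the integrand is a signed sum of indicators of four rectangles. Therefore
$$|Q^{\mathbf w}_{z,z'}(\mu,\mu')|\le4\min\big(\|\mu\|_1\|\mu'\|_\square,\ \|\mu\|_\square\|\mu'\|_1\big),\tag{12}$$
and the same bound holds for $Q$.

**Reduction to fixed copulas.** If $\gamma<\infty$, let $\tilde C_z=\sum_rq_r(z)C_{z_r}$ be the tensor Lagrange interpolant of $z\mapsto C_z$ on a regular grid in $B$, with degree $\lceil\gamma\rceil$ in each variable. The polynomials $q_r$ are bounded on $B$ uniformly in $\delta$, and interpolation reproduces Taylor polynomials. Hence
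$$\|\tilde C_z\|_1\lesssim1,\qquad\|C_z-\tilde C_z\|_\square\lesssim\delta^\gamma.$$
By (12), replacing $C_z$ and $C_{z'}$ by their interpolants costs $O(\delta^\gamma)$. If $\gamma=\infty$, no replacement is needed. This proves part 1. It also reduces parts 2 and 3 to the case of two fixed copulas $C$ and $C'$.

**Dyadic decomposition.** If $s>0$, extend the density of $C$ to a compactly supported function on $\mathbb R^2$ with bounded Hölder norm of order $s$, and let $\mu$ be the resulting signed measure. If $s=0$, let $\mu:=C$. In both cases the distribution function of $\mu$ has bounded Hölder norm of order $1+s$. For $s=0$ this is the Lipschitz property of copulas.

Let $\Omega\in C_c^\infty(\mathbb R^2)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set $\Omega_l:=4^l\Omega(2^l\cdot)$ for $l\ge0$, and $\Omega_{-1}:=0$. Let $\mu_l$ be the measure on $[0,1]^2$ with density $\xi_l:=(\Omega_l-\Omega_{l-1})*\mu$, and let $\bar\mu_l:=C-\sum_{0\le k<l}\mu_k$. The usual kernel approximation bounds, applied to $\mu$ and to its distribution function, give
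$$\|\partial^\alpha\xi_l\|_{L^1}\lesssim2^{l(|\alpha|-s)}\ \ (|\alpha|\le m),\qquad\|\bar\mu_l\|_1\lesssim2^{-ls},\qquad\|\bar\mu_l\|_\square\lesssim2^{-l(1+s)}.\tag{13}$$
Decompose $C'$ in the same way. For every $J\ge0$, the telescoping that underlies Bony's paraproduct gives
$$C\otimes C'=\sum_{0\le l<J}\big(\mu_l\otimes\bar\mu_l'+\bar\mu_{l+1}\otimes\mu_l'\big)+\bar\mu_J\otimes\bar\mu_J'.\tag{14}$$

**The terms with $l<J$.** In $Q^{\mathbf w}_{z,z'}(\mu_l,\bar\mu_l')$, substitute
$$u_k=\Phi_k(v_k):=\Lambda_{k,z}^{-1}\big(\Lambda_{k,z'}(v_k)+w_k\big).$$
This map is the composition of $F_k^{-1}(\cdot|z')$, of $x\mapsto e^{w_k}x/(1-x+e^{w_k}x)$, and of $F_k(\cdot|z)$. It is thus an increasing bijection of $[0,1]$ with $\Phi_k'\gtrsim1$, and its derivatives in $(v_k,z,z')$ are bounded up to order $M$. We obtain
$$Q^{\mathbf w}_{z,z'}(\mu_l,\bar\mu_l')=\int\xi_l\big(\Phi_1(v_1),\Phi_2(v_2)\big)\,\Phi_1'(v_1)\Phi_2'(v_2)\Big[\int g(\mathbf v,\mathbf u')\,\bar\mu_l'(d\mathbf u')\Big]d\mathbf v .$$
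The bracket does not depend on $(z,z')$ and is $O(2^{-l(1+s)})$. By (13), the derivatives of order $m$ in $(z,z')$ of the whole expression are
$$O\big(2^{l(m-s)}2^{-l(1+s)}\big)=O\big(2^{l(m-\nu)}\big).$$
The term $\bar\mu_{l+1}\otimes\mu_l'$ is treated symmetrically. So the sum in (14) contributes a function whose derivatives of order $m$ are $O(2^{J(m-\nu)})$, uniformly in $\mathbf w$.

**The last term.** For part 2, choose $J$ with $2^{-J}\le\delta<2^{1-J}$. By (12) and (13), the last term of (14) contributes $O(2^{-J\nu})=O(\delta^\nu)$. Taylor's formula approximates the rest within $O(2^{J(m-\nu)}\delta^m)=O(\delta^\nu)$.

For part 3, choose $J=j$ and differentiate the smoothed kernel directly. The ratios $F_k^{-1}(u|z)/u$ and $(1-F_k^{-1}(u|z))/(1-u)$ are averages of $\partial_uF_k^{-1}$, and are bounded below. Hence $\Lambda_{k,z}(u)-\operatorname{logit}u$ has bounded derivatives in $(u,z)$ up to order $M-1=m+1$. A derivative of order $m$ in $(z,z')$ of the kernel is therefore a sum of boundedly many terms
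$$2^{j(m_1+m_2)}\prod_{k=1}^2\sigma^{(m_k)}\big(2^j(\Lambda_{k,z}(u_k)-\Lambda_{k,z'}(u_k'))\big)\,b_k(u_k,u_k'),\qquad m_1+m_2\le m,$$
where each $b_k$ is bounded and Lipschitz in $u_k'$, uniformly in the other variables.

Since $\Lambda_{k,z'}$ is monotone, each of the two factors has supremum and total variation $O(1)$ as a function of $u_k'$, uniformly in $j$. Their product is thus a mixture of indicators of rectangles, with a signed mixing measure of total variation $O(1)$. Its integral against $\bar\mu_j'$ is $O(\|\bar\mu_j'\|_\square)$. The contribution of the last term of (14) therefore has derivatives of order $m$ that are
$$O\big(2^{jm}\|\bar\mu_j\|_1\|\bar\mu_j'\|_\square\big)=O\big(2^{j(m-\nu)}\big).$$
Taylor's formula now gives part 3. $\square$
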